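# Optimal size of bidirectional recurrent neural networks for nonlinear smoothing over all horizons

Claude

*Autonomous unpublished manuscript*

**Keywords:** State-space model; Bidirectional recurrent neural networks; Nonlinear smoothing; Approximation rate; Metric entropy

**Abstract.** Bidirectional recurrent neural networks (BRNNs) are known to approximate the optimal smoother of a nonlinear state-space model on a fixed horizon. In this paper, we determine the required network size up to a constant factor. Consider a detectable model with Gaussian noises, measurable nonlinearities, $n$ states and $m$ outputs. We construct one BRNN with
$$O\!\left(\frac{(\log 1/\varepsilon)^{2n+m}}{(\log\log 1/\varepsilon)^{m}}\right)$$
parameters that is $\varepsilon$-accurate for every horizon and every observation sequence in a given ball. With polynomially bounded weights, no smaller order is possible over this class, even for one fixed horizon. The optimal network has one hidden layer in each recurrent cell and two in its decoder. With one hidden layer in the decoder, size $\varepsilon^{-o(1)}$ suffices. Without detectability or bounded observations, a tail condition gives a size polylogarithmic in the horizon and in $1/\varepsilon$.

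## 1. Introduction

Recurrent neural networks (RNNs) have been studied as approximations of optimal filters since Lo (1994). Chen et al. (2023) proved approximation theorems for RNNs with stochastic inputs. Bishop and Bonilla (2023) treated general filters on a finite horizon, and finite-dimensional filters that contract on average on an infinite horizon. For bidirectional RNNs (Schuster & Paliwal, 1997), Tao et al. (2026, Theorem 4.4) proved that the optimal smoother can be approximated when the horizon is fixed and the observations and test function are bounded. Their bound on the hidden dimension is exponential in the horizon, and the number of neurons is not estimated.

In this work, we remove the dependence on the horizon and find the optimal dependence on the accuracy.

The state-space model (SSM) is
$$x_t=f(x_{t-1})+w_t,\qquad y_t=h(x_t)+\tilde w_t,\tag{1}$$
with $x_t\in\mathbb R^n$, $y_t\in\mathbb R^m$ and Borel maps $f,h$. The noises and $x_0$ are mutually independent, and the noises are standard Gaussian. Linear changes of coordinates reduce any positive definite covariances to this case.

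Existing quantitative results concern other estimators or other classes of systems. For smooth mixing models on a cube, Cantelobre et al. (2024) give a time-uniform filter whose cost is a power of $1/\varepsilon$. Work on RNN-based Yau–Yau filters, surveyed by Sun et al. (2026), addresses the dependence on the state dimension. Hutter et al. (2021) and Pan et al. (2024) show that RNNs attain the metric entropy of linear systems and of Lipschitz fading-memory systems. We are not aware of earlier upper or lower bounds on the size of BRNN smoothers for (1).

Write $\ell=\log(1/\varepsilon)$. Our contributions are the following.

- For detectable models, one BRNN of size $O(\ell^{2n+m}/(\log\ell)^m)$ serves all horizons (Theorem 4.2). The signal may be unstable, $f$ and $h$ may be discontinuous, and the test function may be unbounded.
- This order is optimal for every nonconstant test function, including the factor $(\log\ell)^m$ (Theorem 4.3).
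- For arbitrary $f$ and $h$, we prove a quantitative form of the theorem of Tao et al. (2026). It extends to unbounded observations without any stability assumption (Theorem 4.4 and Corollary 4.1).

Section 2 fixes the estimation problems and network classes. Section 3 describes the recursions that the networks implement. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. All proofs are in the Appendix.

**Notations:** The Euclidean norm is $|\cdot|$, and $\mathcal B_L=\{y\in\mathbb R^m:|y|\le L\}$. The densities of $\mathcal N(0,I_n)$ and $\mathcal N(0,I_n/2)$ are $p$ and $\gamma$, so that $\gamma*\gamma=p$. Positive constants $c,C$ may change from line to line. They depend only on the fixed data of a statement, and never on the time, the horizon, the observations or the accuracy.

## 2. Preliminaries

### 2.1. Filtering and smoothing

Let $q(y|x)=\exp(-|y-h(x)|^2/2)$. For a test function $\varphi$ and a fixed sequence $y_{1:T}$, Bayes' formula defines the smoother
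$$\hat\varphi_t=\mathbb E[\varphi(x_t)\mid y_{1:T}]=\frac{\mathbb E\big[\varphi(x_t)\prod_{k=1}^Tq(y_k|x_k)\big]}{\mathbb E\big[\prod_{k=1}^Tq(y_k|x_k)\big]}.\tag{2}$$
The filter $\hat\varphi_{t|t}$ is the case $T=t$.

### 2.2. Neural networks

**Definition 2.1 (FNN).** A feedforward neural network (FNN) is a map $x\mapsto W_2\,\sigma(W_1x+\theta)$, where the activation $\sigma$ acts on each coordinate.

**Definition 2.2 (BRNN).** A BRNN consists of two FNNs $\mathbf{FE},\mathbf{BE}$, two initial states $\overrightarrow s_0,\overleftarrow s_{T+1}$ and a decoder $\mathbf{SD}$. It computes
$$\overrightarrow s_t=\mathbf{FE}(\overrightarrow s_{t-1},y_t),\qquad \overleftarrow s_t=\mathbf{BE}(\overleftarrow s_{t+1},y_t),\qquad \beta_t=\mathbf{SD}(\overrightarrow s_t,\overleftarrow s_t).$$
The decoder has *depth one* if it is an FNN, and *depth two* if it is a composition of two FNNs. An RNN is a BRNN with no backward state.

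The *size* of a network is the number of nonzero entries in its weights, biases and initial states. Its *magnitude* is the largest absolute value of these entries. With a decoder of depth one, Definition 2.2 is the architecture of Tao et al. (2026).

**Assumption 2.1.** The activation $\sigma$ is Lipschitz, and there are real numbers $c_0,c_1,c_2$ with
$$|c_0+c_1\sigma(c_2x)-e^x|\le Ce^{2x}\qquad(x\le0).$$

The logistic, tanh, softplus and ELU activations satisfy this assumption.

## 3. RNN-based filter and BRNN-based smoother

Our networks approximate the following recursions. The $N\times N$ matrices $M_y,M_y^\varphi$, the linear form $\mu$ and the scalar function $g$ are chosen in Section 4.

### 3.1. RNN-based filter

The forward state is a pair of row vectors:
$$\overrightarrow s_t=(s_t,s_t^\varphi)=g(\mu(s_{t-1}))\,\big(s_{t-1}M_{y_t},\ s_{t-1}M^\varphi_{y_t}\big).\tag{3}$$
The filter output is $(s_t^\varphi\cdot d)/(s_t\cdot d)$ for a fixed vector $d$.

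### 3.2. BRNN-based smoother

The backward state holds a new message and a copy of the previous one:
$$\overleftarrow s_t=(d_{t-1},d_t')=\big(g(\mu(d_t))M_{y_t}d_t,\ d_t\big),\qquad \beta_t=\frac{s_t^\varphi\cdot d_t'}{s_t\cdot d_t'}.\tag{4}$$

**Remark 3.1.** For $g(z)=1/z$, these are scaled forward–backward recursions (Rabiner, 1989). Since $g$ cancels in $\beta_t$, it only has to be within a constant factor of $1/z$. This is why normalization will not increase the order of the size in Theorem 4.2.

## 4. BRNN approximation and size analysis for nonlinear smoothing

We first bound the cost of implementing (3) and (4). We then choose the matrices so that these recursions follow the smoother, and show that the resulting size is optimal.

### 4.1. Approximation property of the network blocks

**Theorem 4.1 (Size of the blocks).** Let Assumption 2.1 hold. Let $L\ge1$, $A\ge L^2$, $1\le B\le A$ and $N\le e^A$. Suppose that $\mu$ has coefficients in $[0,1]$ and that
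$$M_y(i,j)=\int e^{-|y-\eta|^2/2}\,\nu_{ij}(d\eta),\tag{5}$$
where the signed measures $\nu_{ij}$ have total variation at most $e^A$. Put
$$D=\{s\in[0,e^A]^N:\ e^{-B}\le\mu(s)\le e^B\}.$$
There is a continuous function $g$, depending only on $B$, with $1/2\le zg(z)\le3/2$ on $[e^{-B},e^B]$ and the following property. Each map below is approximated within $e^{-A}$ in every coordinate by an FNN of magnitude at most $e^{CA}$ and of at most the stated size.

(a) The map $(s,y)\mapsto g(\mu(s))sM_y$ on $D\times\mathcal B_L$, with size $CN^2B\big(A/\log(2\sqrt A/L)\big)^m$.

(b) The maps $s\mapsto s$ and $(s,d)\mapsto s\cdot d$ for $s,d\in[-e^A,e^A]^N$, with size $CN$.

(c) The map $(x,z)\mapsto x/z$ for $|x|\le e^A$ and $e^{-A}\le z\le e^A$, with size $CA^2$.

Here $C$ depends only on $m$ and $\sigma$.

See Appendix A.1 for the proof.

### 4.2. Smoothing problem

Split $w_{t+1}$ into two independent $\mathcal N(0,I_n/2)$ parts, and let $\xi_t$ be $f(x_t)$ plus the first part. We pass messages in the variable $\xi_t$. For a function $\psi$, set
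$$G_y^\psi(\xi,\xi')=\int\gamma(x-\xi)\,q(y|x)\,\psi(x)\,\gamma(\xi'-f(x))\,dx,\qquad G_y=G_y^1.$$
Starting from $u_0(\xi)=\mathbb E\gamma(\xi-f(x_0))$ and $v_T=1$, define
$$u_t(\xi')=\int u_{t-1}(\xi)G_{y_t}(\xi,\xi')\,d\xi,\qquad v_{t-1}(\xi)=\int G_{y_t}(\xi,\xi')v_t(\xi')\,d\xi'.$$
Because $\gamma*\gamma=p$, formula (2) becomes
$$\hat\varphi_t=\frac{\iint u_{t-1}(\xi)G^\varphi_{y_t}(\xi,\xi')v_t(\xi')\,d\xi\, d\xi'}{\iint u_{t-1}(\xi)G_{y_t}(\xi,\xi')v_t(\xi')\,d\xi\, d\xi'}.\tag{6}$$

Call a function a *mixture* if it equals $\int\gamma(\cdot-z)\,\nu(dz)$ for a nonnegative measure $\nu$. All $u_t$ and $v_t$ are mixtures. For $\psi\ge0$, so is $G_y^\psi$ in each variable. This smoothness holds however rough $f$ and $h$ are.

**Assumption 4.1 (Detectability).** There are a norm $|\cdot|_*$ on $\mathbb R^n$, $a\in(0,1)$ and $b\ge2$ such that
$$|f(x)|_*\le a|x|_*+b(1+|h(x)|)\qquad(x\in\mathbb R^n).$$
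In addition, $|h(x)|\le b$ for $|x|\le1$, $\ \mathbb E\exp(|f(x_0)|^2/b)\le b$, and $|\varphi(x)|\le be^{b|x|}$.

**Lemma 4.1 (Gaussian bounds).** Let Assumption 4.1 hold and fix $L$. There is a weight $V(\xi)=\exp(\theta|\xi|_*^2)$, with $\theta>0$, such that the kernels
$$H_y^\psi(\xi,\xi')=V(\xi)^{-1}G_y^\psi(\xi,\xi')V(\xi'),\qquad H_y=H_y^1,$$
satisfy, for all $y\in\mathcal B_L$,
$$ce^{-C(|\xi|^2+|\xi'|^2)}\le H_y(\xi,\xi')\le Ce^{-c(|\xi|^2+|\xi'|^2)}.\tag{7}$$
The upper bound also holds for $H_y^{|\varphi|}$. If $\chi$ is the indicator of $[-1,1]^n$, then both $u=Vu_0$ and $u=1/V$ satisfy
$$c\chi(\xi)\le u(\xi)\le Ce^{-c|\xi|^2}.\tag{8}$$

See Appendix A.2 for the proof.

### 4.3. Finite-dimensional coordinate representation

For a positive integer $A$, put
$$\Delta=A^{-1/2},\qquad \Lambda=\Delta\mathbb Z^n,\qquad \Lambda_A=\Lambda\cap[-\sqrt A,\sqrt A]^n,\qquad N=\#\Lambda_A=(2A+1)^n.$$
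For functions on $\Lambda$, write
$$\langle u,v\rangle=\Delta^n\sum_{\xi\in\Lambda}u(\xi)v(\xi),\qquad \|u\|=\langle|u|,1\rangle,\qquad \mu(u)=\langle u,\chi\rangle,\qquad [u]=u/\mu(u).$$
A kernel acts by $(uH)(\xi')=\langle u,H(\cdot,\xi')\rangle$ and $(Hv)(\xi)=\langle H(\xi,\cdot),v\rangle$. Vectors indexed by $\Lambda_A$ are extended by zero.

**Lemma 4.2 (Lattice quadrature).** For every $0<\Delta\le1$ and all $x,z\in\mathbb R^n$,
$$\Delta^n\sum_{\xi\in\Delta\mathbb Z^n}\gamma(\xi-z)\gamma(x-\xi)=\big(1+O(e^{-1/\Delta^2})\big)\,p(x-z).$$
Hence $\langle u,v\rangle=(1+O(e^{-1/\Delta^2}))\int uv$ for all mixtures $u,v$. If $\Delta=A^{-1/2}$ and $|x|,|z|\le\sqrt A/2$, then the terms with $\xi\notin\Lambda_A$ contribute at most $Ce^{-cA}p(x-z)$.

This is a form of the discrete Gaussian convolution estimate of Peikert (2010). A proof is in Appendix A.3.

In (3) and (4) we take
$$M_y^\psi=\Delta^n\big(H_y^\psi(\xi,\xi')\big)_{\xi,\xi'\in\Lambda_A},\qquad M_y=M_y^1.$$
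For $\psi\in\{1,\varphi\}$, the entries have the form (5). The measure is the image under $h$ of
$$\Delta^nV(\xi)^{-1}V(\xi')\gamma(x-\xi)\psi(x)\gamma(\xi'-f(x))\,dx,$$
and its total variation is at most $e^{CA}$.

### 4.4. Approximation error bounds

The next lemma shows that errors do not accumulate. Since (7) is symmetric in $\xi$ and $\xi'$, it applies to both passes.

**Lemma 4.3 (Forward and backward error bound).** Let $H_1,H_2,\dots$ satisfy (7), and let $u$ satisfy (8). Call nonnegative functions $s_0,\dots,s_k$ on $\Lambda$ a *$\delta$-orbit from $u$* if, for some scalars $\kappa_t>0$,
$$\|\kappa_0s_0-u\|\le\delta\|u\|,\qquad \|\kappa_ts_t-s_{t-1}H_t\|\le\delta\|s_{t-1}\|\quad(1\le t\le k).$$
If $\delta\le c$, then every $\delta$-orbit satisfies
$$\|[s_t]\|\le C,\qquad \big\|[s_t]-[uH_1\cdots H_t]\big\|\le C\delta^c\qquad(0\le t\le k).$$
The constants do not depend on $k$ or $\Delta$.

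Forgetting for exact filters under related drift conditions is due to Douc et al. (2009) and Whiteley (2013). The proof in Appendix A.4 adapts a cone argument of Bowen (1975).

We can now state the main result. Recall that $\ell=\log(1/\varepsilon)$.

**Theorem 4.2 (One BRNN for all horizons).** Let Assumptions 2.1 and 4.1 hold, and fix $L\ge1$. For every sufficiently small $\varepsilon$, the following statements hold.

(i) There is a BRNN with a decoder of depth two, hidden dimension at most $C\ell^n$, magnitude at most $\varepsilon^{-C}$ and size at most
$$C\,\frac{\ell^{2n+m}}{(\log\ell)^m},$$
such that
$$\sup_{T\ge1}\ \sup_{y_{1:T}\in\mathcal B_L^T}\ \max_{1\le t\le T}|\beta_t-\hat\varphi_t|\le\varepsilon.\tag{9}$$

(ii) The same bounds hold for the filter $\hat\varphi_{t|t}$, using an RNN with a decoder of depth one.

(iii) A BRNN with a decoder of depth one achieves (9) with hidden dimension at most $C\ell^n$ and size at most $\exp(C\ell^{n/(n+1)}\log\ell)=\varepsilon^{-o(1)}$.

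(iv) If $\sigma$ is only continuous and nonpolynomial, for example ReLU, then some BRNN with a decoder of depth one and hidden dimension at most $C\ell^n$ achieves (9).

The constants depend only on $n,m,L,a,b,|\cdot|_*$ and $\sigma$.

The proof is in Appendix A.5. The order in (i) and (ii) cannot be improved.

**Theorem 4.3 (Matching lower bound).** Fix $|\cdot|_*$, $a\in(0,1)$, $b\ge2$, $L>0$, $\kappa>0$ and a Lipschitz activation. Fix any $\varphi$ with $|\varphi(x)|\le be^{b|x|}$ that is not almost everywhere constant. Let $T=4n+2$.

For every sufficiently small $\varepsilon$, there is an SSM satisfying Assumption 4.1 with the following property. Every BRNN of magnitude at most $\varepsilon^{-\kappa}$ with $|\beta_T-\hat\varphi_T|\le\varepsilon$ on $\mathcal B_L^T$ has size at least
$$c\,\frac{\ell^{2n+m}}{(\log\ell)^m}.$$

The proof is in Appendix A.6. Finally, we drop Assumption 4.1. Define the event
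$$E_r=\{|x_t|\le r\text{ and }|f(x_{t-1})|\le r\text{ for }1\le t\le T+1\}.$$

**Theorem 4.4 (Arbitrary models).** Let Assumption 2.1 hold. Let $f,h$ be Borel, let $x_0$ have any law, and let $|\varphi|\le1$. For $T,r,L\ge1$ and $\varepsilon\in(0,1/2)$, put $A_*=r^2+L^2+\log(T/\varepsilon)$. There is a BRNN with a decoder of depth two, hidden dimension at most $CA_*^n$ and size at most $CA_*^{2n+m+1}$, such that
$$\max_{1\le t\le T}|\beta_t-\hat\varphi_t|\le\varepsilon+2\,\mathbb P(E_r^c\mid y_{1:T})\qquad(y_{1:T}\in\mathcal B_L^T).$$
The constant $C$ does not depend on $T,r,L$ or $\varepsilon$.

**Corollary 4.1 (Unbounded observations).** In the setting of Theorem 4.4, suppose that for some $\kappa\in(0,2]$,
$$\sup_{t\ge1}\mathbb P(|x_t|+|y_t|>r)\le Ce^{-cr^\kappa}\qquad(r>0).$$
Then a BRNN of size at most $C(\log(T/\varepsilon))^{2(2n+m+1)/\kappa}$ satisfies
$$\mathbb P\Big(\max_{1\le t\le T}|\beta_t-\hat\varphi_t|>\varepsilon\Big)\le\varepsilon.$$

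Both results are proved in Appendix A.7.

**Remark 4.1.** The denominator of (2) is continuous and positive, so it is at least some $c_T>0$ on $\mathcal B_L^T$. Hence $\mathbb P(E_r^c\mid y_{1:T})\le\mathbb P(E_r^c)/c_T\to0$ as $r\to\infty$. Theorem 4.4 thus gives the uniform fixed-horizon approximation of Tao et al. (2026). As in Theorem 4.2(iv), the decoder can be taken of depth one if no size bound is required.

## 5. Examples

**Cubic sensor.** Let $h(x)=x^3$ coordinatewise, let $f$ have linear growth, and let $x_0$ be Gaussian. Assumption 4.1 holds because $|x|\le C(1+|h(x)|)$. This includes, after scaling the noises, the model with $n=m=3$ simulated by Tao et al. (2026). Their experiments estimate the conditional mean, whose test function is unbounded. Theorem 4.2 covers this case, with size $O(\ell^9/(\log\ell)^3)$ for all horizons.

**Unstable signals.** Let $f(x)=Fx+f_0(x)$ and $h(x)=Kx+h_0(x)$, where $(F,K)$ is detectable, $f_0,h_0$ are bounded Borel maps, and $x_0$ is Gaussian. Choose a gain $\Gamma$ and a norm in which $F-\Gamma K$ is a strict contraction. The identity
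$$f(x)=(F-\Gamma K)x+\Gamma h(x)+f_0(x)-\Gamma h_0(x)$$
gives Assumption 4.1, even if $F$ is unstable.

## 6. Conclusion

For detectable SSMs with bounded observations, the worst-case size of an $\varepsilon$-accurate BRNN smoother with polynomially bounded weights has exact order $\ell^{2n+m}/(\log\ell)^m$. Serving all horizons costs only a constant factor more than serving the horizon $4n+2$. We have not determined whether a decoder of depth one attains this order for smoothing, and we do not claim that the exponent in Corollary 4.1 is sharp. The results concern approximation and give no guarantee for training.

## Appendix. Proofs of main results

### A.1. Proof of Theorem 4.1

*Step 1: exponential sums.* Consider a sum of at most $e^{CA}$ terms $w\,l^je^{l'}$. Here $w$ is a vector, $j\in\{0,1,2\}$, and $l,l'$ are affine functions of the input. Assume that all coefficients are bounded by $e^{CA}$, and that $|l|\le e^{CA}$ and $l'\le CA$ on the domain.

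Replace $l$ by $(e^{\theta l}-1)/\theta$, where $\theta=e^{-C'A}$. This changes $l$ by $O(\theta l^2)$ and turns each term into at most three exponentials with exponents at most $CA+2$. Next replace each $e^x$ by
$$e^{R}\big(c_0+c_1\sigma(c_2(x-R))\big),\qquad R=C''A.$$
This causes an error of at most $Ce^{2x-R}$.

Choosing $C'$ and then $C''$ large, we obtain an FNN with error at most $e^{-2A}$ and magnitude at most $e^{CA}$. It has at most three neurons per term and one constant neuron. Since $xy=((x+y)^2-(x-y)^2)/4$, this proves (b).

*Step 2: reciprocals.* Following Beylkin and Monzón (2010), for $P\ge1$ set
$$g_{B,P}(z)=\frac1P\sum_{|k|\le P(B+P+3)}e^{k/P}\exp(-e^{k/P}z).$$
The function $F(u)=\exp(u-e^u)$ satisfies $F(u)\le e^{-|u|}$ and has Fourier transform $\Gamma(1-i\omega)$. For $|\omega|\ge2\pi$,
$$|\Gamma(1-i\omega)|=(\pi\omega/\sinh\pi\omega)^{1/2}\le e^{-|\omega|}.$$
Poisson summation therefore gives
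$$\Big|P^{-1}\sum_{k\in\mathbb Z}F(k/P+\log z)-1\Big|\le3e^{-2\pi P}.$$
If $|\log z|\le B$, the terms omitted from $zg_{B,P}(z)$ total at most $4e^{-P-3}$. Hence $|zg_{B,P}(z)-1|\le e^{-P}$.

Take $g=g_{B,1}$, which has $O(B)$ terms. Applying Step 1 to $x\,g_{A,4A}(z)$ proves (c).

*Step 3: the likelihood.* First let $m=1$, and put $\tau=1/(8\sqrt A)$. For real $\eta$, the function
$$\zeta\mapsto\exp\!\big(-(\tau^{-1}\log(1+\zeta)-\eta)^2/2\big)$$
is analytic on $|\zeta|\le1/2$. It is bounded there by $e^{1/(2\tau^2)}=e^{32A}$, because $|\operatorname{Im}\log(1+\zeta)|\le1$. Its $j$th Taylor coefficient is thus at most $2^je^{32A}$ in modulus.

For $|y|\le L$, the point $\zeta=e^{\tau y}-1$ satisfies $2|\zeta|\le L/(2\sqrt A)\le1/2$. Truncation at degree $J$ therefore has error at most $e^{32A}(L/(2\sqrt A))^J$.

Take $J=\lceil CA/\log(2\sqrt A/L)\rceil$, expand the powers of $\zeta$, and multiply over the $m$ coordinates. This gives continuous coefficients with $|c_\alpha(\eta)|\le e^{CA}$ and
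$$\Big|e^{-|y-\eta|^2/2}-\sum_{\alpha\in\{0,\dots,J\}^m}c_\alpha(\eta)e^{\tau\alpha\cdot y}\Big|\le e^{-7A}\qquad(y\in\mathcal B_L,\ \eta\in\mathbb R^m).$$
Insert this in (5). Up to an error $e^{-2A}$, the map in (a) is a combination, with vector coefficients, of the $O(NBJ^m)$ functions
$$s_i\exp(\tau\alpha\cdot y-e^k\mu(s)).$$
Step 1 applies, and each neuron carries $O(N)$ weights. This proves (a). ∎

### A.2. Proof of Lemma 4.1

Let $S=|x-\xi|^2+|y-h(x)|^2+|\xi'-f(x)|^2$. Assumption 4.1 and the triangle inequality give $|\xi'|_*\le a|\xi|_*+C(1+\sqrt S)$. By convexity,
$$|\xi'|_*^2\le a|\xi|_*^2+C_0(1+S).$$
For $0<\vartheta\le1/(2C_0)$, it follows that
$$\gamma(x-\xi)q(y|x)\gamma(\xi'-f(x))\le e^{-|x-\xi|^2/2}e^{-S/2}\le Ce^{-|x-\xi|^2/2}e^{\vartheta(a|\xi|_*^2-|\xi'|_*^2)}.$$
Take $\theta=\vartheta(1+a)/2$ and integrate against $1+|\varphi(x)|$. We obtain
$$H_y+H_y^{|\varphi|}\le Ce^{b|\xi|}\exp\!\big(-\tfrac12\vartheta(1-a)(|\xi|_*^2+|\xi'|_*^2)\big),$$
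which gives the upper bounds. For the lower bound in (7), restrict the integral defining $G_y$ to $|x|\le1$, where $f$ and $h$ are bounded.

The inequality $e^{-|\xi-z|^2}\le e^{-|\xi|^2/(2b)}e^{|z|^2/b}$ gives $u_0(\xi)\le be^{-|\xi|^2/(2b)}$. By Markov's inequality, $|f(x_0)|^2\le b\log(2b)$ with probability at least $1/2$, so $u_0\ge c\chi$. Thus $Vu_0$ satisfies (8) when $\vartheta$ is small. For $1/V$, (8) is immediate. ∎

### A.3. Proof of Lemma 4.2

Completing the square gives
$$\gamma(\xi-z)\gamma(x-\xi)=p(x-z)\,(2/\pi)^{n/2}e^{-2|\xi-(x+z)/2|^2}.$$
The factor after $p(x-z)$ is a probability density in $\xi$. By Poisson summation, $\Delta^n$ times its lattice sum differs from $1$ by at most
$$\sum_{k\in\mathbb Z^n\setminus\{0\}}e^{-\pi^2|k|^2/(2\Delta^2)}\le Ce^{-1/\Delta^2}.$$
The statement for mixtures follows from Tonelli's theorem. In the last statement, every omitted point has $|\xi-(x+z)/2|\ge\sqrt A/2$, so the omitted terms form a Gaussian tail. ∎

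### A.4. Proof of Lemma 4.3

*Step 1: an invariant cone.* Let $\mathcal K_R=\{s\ge0:0<\|s\|\le R\mu(s)\}$, and note that $\mu(\chi)\ge1$. If $H$ satisfies (7), then for $s\ge0$ and $r>0$,
$$\|sH\|\le Ce^{-cr^2}\|s\|+C\|s1_{|\xi|\le r}\|,$$
$$sH\ge c\mu(s)\chi,\qquad \mu(sH)\ge ce^{-Cr^2}\|s1_{|\xi|\le r}\|.$$
For a large fixed $r$, these estimates give
$$\frac{\|sH\|}{\mu(sH)}\le\frac18\,\frac{\|s\|}{\mu(s)}+C.$$
We can therefore fix $R\ge4$ such that $u\in\mathcal K_{R/4}$, and every $H_t$ and its transpose map $\mathcal K_R$ into $\mathcal K_{R/4}$.

*Step 2: forgetting.* We claim that for some $\rho\in(0,1)$, all $s,s'\in\mathcal K_R$ and any $k$ kernels satisfying (7),
$$\big\|[sH_1\cdots H_k]-[s'H_1\cdots H_k]\big\|\le2R\rho^k.\tag{A.1}$$
Put $\chi_k=\chi$ and $\chi_{j-1}=H_j\chi_j$. All $\chi_j$ lie in $\mathcal K_R$. Scale $s,s'$ so that $\langle s,\chi_0\rangle=\langle s',\chi_0\rangle=1$. Define
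$$\omega_0=s,\qquad \omega_j=\omega_{j-1}H_j-(1-\rho)\rho^{j-1}\chi/\mu(\chi_j).$$
By induction, $\langle\omega_j,\chi_j\rangle=\rho^j$. If $\omega_{j-1}\in\mathcal K_R$, then
$$\rho^{j-1}=\langle\omega_{j-1}H_j,\chi_j\rangle\le CR^2\mu(\omega_{j-1})\mu(\chi_j).$$
Also $\omega_{j-1}H_j\ge c\mu(\omega_{j-1})\chi$. So if $1-\rho$ is a small constant, the subtracted term is pointwise at most $\frac12\omega_{j-1}H_j$. Hence $\omega_j\in\mathcal K_{R/2}$, and the induction continues. In particular, $\|\omega_k\|\le R\mu(\omega_k)=R\rho^k$.

Define $\omega'_j$ from $s'$ in the same way. The subtracted terms are identical, so the difference in (A.1) equals $\omega_k-\omega_k'$. This proves (A.1).

*Step 3: perturbations.* Suppose that $s'\in\mathcal K_{R/4}$, $\mu(s')=1$, $s\ge0$ and $\|s-s'\|\le\eta\le1/2$. Then $s\in\mathcal K_R$ and $\|[s]-s'\|\le(1+R)\eta$. Since $\mu(sH)\ge c\|s\|$ on $\mathcal K_R$, induction shows that for small $\delta$,
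$$s_t\in\mathcal K_R,\qquad\|[s_0]-[u]\|\le C\delta,\qquad\|[s_t]-[s_{t-1}H_t]\|\le C\delta.$$
The map $s\mapsto[sH]$ is Lipschitz on $\mathcal K_R\cap\{\mu=1\}$, with some constant $C_1\ge1$. Propagate each one-step error to time $t$ and bound it either by this Lipschitz estimate or by (A.1). This gives
$$\big\|[s_t]-[uH_1\cdots H_t]\big\|\le\sum_{j\ge0}\min(CC_1^j\delta,\,2R\rho^j)\le C\delta^c,$$
where $c\in(0,1)$ is chosen so that $C_1^c\rho^{1-c}<1$. ∎

### A.5. Proof of Theorem 4.2

Let $A$ be a large integer.

*Step 1: the exact messages.* Restrict $\bar u_t=Vu_t$ and $\bar v_t=v_t/V$ to $\Lambda$. By Lemma 4.2,
$$\bar u_{t-1}H_{y_t}=(1+O(e^{-A}))\bar u_t$$
pointwise. Thus $(\bar u_t)$ is a $Ce^{-A}$-orbit from $\bar u_0$. Likewise, $(\bar v_T,\bar v_{T-1},\dots)$ is such an orbit for the transposed kernels. Lemma 4.3, (7) and (8) give
$$[\bar u_t](\xi)+[\bar v_t](\xi)\le Ce^{-c|\xi|^2}.\tag{A.2}$$

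Put $Z_t^\psi=\langle[\bar u_{t-1}]H^\psi_{y_t},[\bar v_t]\rangle$. Then $c\le Z_t^1\le C$ and $Z_t^{|\varphi|}\le C$. Apply Lemma 4.2 in both variables of (6), treating the positive and negative parts of $\varphi$ separately. We obtain
$$|\hat\varphi_t-Z_t^\varphi/Z_t^1|\le Ce^{-A}.\tag{A.3}$$

*Step 2: the network messages.* Let $s_0$ and $d_T$ be the restrictions of $[\bar u_0]$ and $[1/V]$ to $\Lambda_A$. Neither depends on $T$. Implement the cells in (3) and (4) by Theorem 4.1, with a constant multiple of $A$ in place of $A$ and a constant $B$ chosen below. After adding a small constant to each output, the error in every coordinate lies in $[0,e^{-A}]$.

We show by induction that $s_t\in D$ and that $(s_t)$ is a $Ce^{-cA}$-orbit from $\bar u_0$. For $t=0$ this follows from (8). Suppose it holds up to $t-1$. Lemma 4.3 gives $\|[s_{t-1}]\|\le C$. Hence
$$c\chi\le[s_{t-1}]H_{y_t}\le Ce^{-c|\xi|^2},$$
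with constants independent of $B$. On $\Lambda_A$ the network computes
$$s_t=\lambda_t[s_{t-1}]H_{y_t}+e_t,\qquad \lambda_t\in[\tfrac12,\tfrac32],\qquad 0\le e_t\le e^{-A}.$$
Thus $s_t\in D$ for a suitable constant $B$. The mass of $[s_{t-1}]H_{y_t}$ outside $\Lambda_A$ and the norm of $e_t$ are both $O(e^{-cA})$. The orbit condition therefore holds with $\kappa_t=\mu(s_{t-1})/\lambda_t$.

The same argument applies to $(d_t)$. Comparing both orbits with the exact lattice products in Lemma 4.3 yields
$$\|[s_t]-[\bar u_t]\|+\|[d_t]-[\bar v_t]\|\le Ce^{-cA}.\tag{A.4}$$

*Step 3: proof of (i) and (ii).* By (A.4) and the kernel bounds,
$$\langle s_t^\varphi,d_t'\rangle=\lambda_t\mu(d_t)Z_t^\varphi+O(e^{-cA}),\qquad \langle s_t,d_t'\rangle=\lambda_t\mu(d_t)Z_t^1+O(e^{-cA}).$$
The first quantity is bounded and the second lies in $[c,C]$. By (A.3), their ratio is within $Ce^{-cA}$ of $\hat\varphi_t$. Compute the two inner products by Theorem 4.1(b) and their ratio by Theorem 4.1(c). The total size is at most
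$$C\big(N^2(A/\log A)^m+N+A^2\big).$$
Taking $A=\lceil C\ell\rceil$ proves (i).

For the filter, take $T=t$ and use the fixed vector $d_T$ in place of $d'_t$. The two inner products are now linear in the outputs of the forward cell, so they can be added as two state coordinates. The decoder is the single FNN of Theorem 4.1(c). This proves (ii).

*Step 4: proof of (iii).* Keep the cells of Step 2. Put $A_0=A^{1/(n+1)}$ and $\Delta_0=\lfloor\sqrt{A/A_0}\rfloor\Delta$. The coarse grid
$$\Lambda'=\Delta_0\mathbb Z^n\cap[-\sqrt{A_0},\sqrt{A_0}]^n$$
is contained in $\Lambda_A$ and has $O(A_0^n)$ points. Let $Z=\langle s_t,d'_t\rangle$ and $Z_0=\Delta_0^n\sum_{\Lambda'}s_td'_t$.

By (A.4), $s_td_t'=\mu(s_t)\mu(d_t)[\bar u_t][\bar v_t]+O(e^{-cA})$ pointwise. Here $[\bar u_t][\bar v_t]$ is a multiple of $u_tv_t$, a product of mixtures. Lemma 4.2 on both lattices, together with (A.2), gives
$$|Z-Z_0|\le Ce^{-cA_0}.$$
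In particular, $Z_0\in[c,C]$. A truncated geometric series for $1/Z_0$ gives a polynomial $P$ of degree $O(A_0)$ with $|1-P(Z_0)Z|\le e^{-cA_0}$. Hence
$$\langle s_t^\varphi,d_t'\rangle\,P(Z_0)\sum_{0\le j\le CA/A_0}(1-P(Z_0)Z)^j$$
is within $e^{-A}$ of the required ratio.

This is a polynomial in the state coordinates. It has degree $O(A)$ in each of the $O(A_0^n)$ coordinates occurring in $Z_0$, and total degree $O(A/A_0)$ in the others. The number of multi-indices with these properties is at most
$$(CA)^{CA_0^n}(CN)^{CA/A_0}\le\exp(CA^{n/(n+1)}\log A).$$
Replace every coordinate $x$ by $(e^{\theta x}-1)/\theta$. For small $\theta$, the result approximates the polynomial on the bounded set of reachable states. It is a combination of exponentials indexed by the same set of multi-indices. Each exponential needs one neuron, as in Appendix A.1, with $O(N)$ weights. This proves (iii).

*Step 5: proof of (iv).* For a continuous nonpolynomial activation, FNNs are dense in the continuous functions on every compact set (Leshno et al., 1993). Step 2 only requires uniform approximation of continuous maps on $D\times\mathcal B_L$. Step 3 only requires uniform approximation of the ratio on a compact set where $\langle s,d'\rangle\ge c$. ∎

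### A.6. Proof of Theorem 4.3

We embed a large array of free numbers into admissible models, recover the array from the smoother, and count networks.

*Step 1: a coefficient bound.* For $0<\theta\le1$ and $\Pi(s)=\sum_{k\in\{0,\dots,J\}^d}c_ke^{k\cdot s}$,
$$\max_k|c_k|\le(C/\theta)^{d(J+1)}\int_{[0,\theta]^d}|\Pi(s)|\,ds.\tag{A.5}$$
For $d=1$, regard $\Pi$ as a polynomial in $e^s$. Interpolate at the points $\exp(s+j\theta/(J+1))$, $0\le j\le J$, where $0\le s\le\theta/(J+1)$. The coefficients of the $j$th Lagrange polynomial are bounded by
$$\frac{(1+e)^J\,((J+1)/\theta)^J}{j!\,(J-j)!}\le(C/\theta)^J.$$
Averaging over $s$ gives (A.5). For general $d$, apply this in each variable.

*Step 2: states and symbols.* The smooth function $\Phi=\varphi*p$ is not constant, by uniqueness of the Laplace transform. It is also analytic. Hence there is $x_*$ with $|x_*|,|x_*|_*\le1/2$ and $\nabla\Phi(x_*)\ne0$. After relabelling coordinates, $\partial_1\Phi(x_*)\ne0$.

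For a large integer $K$, put
$$S=\{-K,\dots,K\}^n,\qquad z_k=x_*+k/\sqrt K\quad(k\in S),$$
$$\Omega_+=x_*+\sqrt K\,[R,R+1]^n,\qquad \Omega=\Omega_+\cup(2x_*-\Omega_+).$$
Choose the constant $R$ so that $\Omega$ misses the unit ball and $|z_k|_*\le a|x|_*$ for all $k\in S$ and $x\in\Omega$.

For $x=x_*+\sqrt K(R\mathbf 1+s)$ with $s\in[0,1]^n$,
$$p(x-z_k)=p(x-x_*)\;e^{Rk\cdot\mathbf 1-|k|^2/(2K)}\;e^{k\cdot s}.$$
The first two factors lie between $e^{-CK}$ and $e^{CK}$. Shifting the indices and applying (A.5) with $\theta=1$ gives
$$\max_k|c_k|\le e^{CK}\int_{\Omega_+}\Big|\sum_kc_kp(x-z_k)\Big|\,dx.$$
By the Hahn–Banach theorem, there are Borel functions $\phi_k$, supported in $\Omega_+$, with
$$|\phi_k|\le e^{CK},\qquad \int\phi_k(x)p(x-z_i)\,dx=1_{i=k}.$$

Let $J=\lfloor K/\log K\rfloor$. A *symbol* is an element $\alpha\in\{0,\dots,J\}^m$, and its sensor value is $\eta_\alpha=\alpha/J$. There are $J_*=(J+1)^m-1$ nonzero symbols.

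*Step 3: the models.* Let $d=\lfloor\sqrt K\rfloor$. Choose $I\subset\{k\in S:k_1\ge1\}$ with $d^{2n}$ elements, including $e_1=(1,0,\dots,0)$. For each $\alpha\ne0$, take an $I\times I$ matrix $X_\alpha$ with entries in $[-1,1]$. Extend it to an $S\times S$ matrix by
$$E_\alpha(\varsigma i,\varsigma'j)=\varsigma\varsigma'X_\alpha(i,j)/2\qquad(i,j\in I,\ \varsigma,\varsigma'=\pm1),$$
with all other entries zero. Then $E_\alpha$ annihilates even vectors. It maps odd vectors to odd vectors and acts as $X_\alpha$ on their restrictions to $I$.

Put $\delta=e^{-C'K}$, with $C'$ large. For $\alpha\ne0$ and $j\in S$, define on $\Omega$
$$\rho_{\alpha,j}(x)=\frac{1+\delta\sum_iE_\alpha(i,j)\phi_i(x)}{J_*\,\#S}.$$
These functions are nonnegative and sum to one.

We use the theorem of Dvoretzky et al. (1951). Given finitely many finite atomless measures $\nu_i$, and finitely many measurable functions $\rho_l\ge0$ summing to one, there is a measurable partition $(D_l)$ with $\nu_i(D_l)=\int\rho_l\,d\nu_i$ for all $i,l$. It yields a Borel partition $(D_{\alpha,j})$ of $\Omega$ such that
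$$P_\alpha(i,j):=\int_{D_{\alpha,j}}p(x-z_i)\,dx=\frac{\pi_i+\delta E_\alpha(i,j)}{J_*\,\#S},\qquad \pi_i=\int_\Omega p(x-z_i)\,dx.$$
By symmetry, $\pi_{-i}=\pi_i$.

Set $(f,h)=(z_j,\eta_\alpha)$ on $D_{\alpha,j}$. Outside $\Omega$, set $(f,h)=(z_0,0)$, except that $f(0)=z_{e_1}$. Take $x_0=0$. Assumption 4.1 holds for large $K$.

Let $P_0(i,j)=(1-\pi_i)1_{j=0}$. For every symbol $\alpha$, the number $P_\alpha(i,j)$ is then the probability that $(f,h)(x_t)=(z_j,\eta_\alpha)$, given $f(x_{t-1})=z_i$.

*Step 4: recovering the matrices.* A word $\alpha_1,\dots,\alpha_T$ occurs with probability $(P_{\alpha_1}\cdots P_{\alpha_T}\mathbf 1)(e_1)$. Each $P_\alpha$ maps even vectors to even vectors, in a way that does not depend on $X=(X_\alpha)$. Hence the denominator of (2) does not depend on $X$. It is also at most one.

At $t=T$, the numerator of (2) is
$$\sum_{\alpha_1,\dots,\alpha_T}c^X_{\alpha_{1:T}}\prod_{k=1}^Te^{-|y_k-\eta_{\alpha_k}|^2/2},\qquad c^X_{\alpha_{1:T}}=\mathbb E\big[\varphi(x_T)\,1_{\{h(x_k)=\eta_{\alpha_k},\ k\le T\}}\big].$$
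Apply (A.5) in the $mT$ variables $y/J$, with $\theta=\min(1,L/\sqrt m)/J$. Since $J\log J\le K$, any two arrays $X,X'$ satisfy
$$\max_{\alpha_{1:T}}\big|c^X_{\alpha_{1:T}}-c^{X'}_{\alpha_{1:T}}\big|\le e^{CK}\sup_{\mathcal B_L^T}\big|\hat\varphi_T^X-\hat\varphi_T^{X'}\big|.\tag{A.6}$$

Let $\Psi(k)=\Phi(z_k)$, and let $o$ be the odd part of $\Psi$ restricted to $I$. The choice of $x_*$ gives $|o(e_1)|\ge c/\sqrt K$. Split $\Psi$ into its even and odd parts. For nonzero $\alpha_1,\dots,\alpha_{T-1}$,
$$\sum_{\alpha_T}c^X_{\alpha_{1:T}}=(P_{\alpha_1}\cdots P_{\alpha_{T-1}}\Psi)(e_1)=r_0+\Big(\frac{\delta}{J_*\#S}\Big)^{T-1}(X_{\alpha_1}\cdots X_{\alpha_{T-1}}o)(e_1),\tag{A.7}$$
where $r_0$ does not depend on $X$.

Identify $I$ with $\{0,\dots,d-1\}^{2n}$, so that $e_1$ becomes $(0,\dots,0)$. For each digit $l\in\{0,\dots,d-1\}$, reserve two nonzero symbols and fix their matrices by their action on basis row vectors:

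- *Write $l$* sends $(i_1,\dots,i_{2n})$ to $(i_2,\dots,i_{2n},l)$.
- *Read $l$* sends $(j_1,\dots,j_{2n})$ to $(j_2,\dots,j_{2n},0)$ if $j_1=l$, and to the zero vector otherwise.

The matrices of the other $J_*-2d$ symbols remain free. Consider the word that writes the digits of $i$, applies a free symbol $\alpha$, and reads the digits of $j$. Its length is $4n+1=T-1$. For this word, the last factor in (A.7) equals $X_\alpha(i,j)\,o(e_1)$. Combining this with (A.6) gives a constant $C_1$ such that
$$\max_{\alpha,i,j}|X_\alpha(i,j)-X'_\alpha(i,j)|\le e^{C_1K}\sup_{\mathcal B_L^T}\big|\hat\varphi_T^X-\hat\varphi_T^{X'}\big|.\tag{A.8}$$
The number of free entries is
$$F=(J_*-2d)\,d^{4n}\ge cK^{2n}(K/\log K)^m.$$

*Step 5: counting.* Take $K=\lfloor\ell/(4C_1)\rfloor$, and let each free entry range over $\sqrt\varepsilon\,\mathbb Z\cap[-1,1]$. This gives at least $\varepsilon^{-F/2}$ models. By (A.8), their smoothers are pairwise at uniform distance at least $\varepsilon^{3/4}>4\varepsilon$.

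Suppose that each has an $\varepsilon$-accurate BRNN of size at most $W$ and magnitude at most $\varepsilon^{-\kappa}$. We may assume $1\le W\le1/\varepsilon$. Delete units with no nonzero outgoing weight and pad with zeros, so that every internal layer has width $W$. There are at most $(CW^2)^W$ choices for the positions of the nonzero parameters.

The unrolled network has bounded depth because $T$ is fixed. Hence $\beta_T$ is $\varepsilon^{-C}$-Lipschitz in the parameters, uniformly on $\mathcal B_L^T$. Rounding the parameters gives at most $\varepsilon^{-CW}$ functions that approximate all these networks within $\varepsilon$. Each such function is within $2\varepsilon$ of at most one of our smoothers. Therefore $CW\ge F/2$, which is the claimed bound. ∎

### A.7. Proof of Theorem 4.4 and Corollary 4.1

Adding $2$ to $\varphi$, we may assume $1\le\varphi\le3$. Use the lattice of Section 4.3 with $A=\lceil CA_*\rceil$, where $C$ is large. In particular, $r\le\sqrt A/2$. In this proof, take $V=1$ and $\mu(s)=\langle s,1\rangle$ on $\Lambda_A$. Start from $s_0=u_0/\mu(u_0)$ and $d_T=1$.

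*Step 1: the exact recursions (3) and (4).* Put
$$\tilde p(z,x)=\Delta^n\sum_{\xi\in\Lambda_A}\gamma(\xi-z)\gamma(x-\xi),\qquad \Theta=\prod_{k=1}^{T+1}\frac{\tilde p(f(x_{k-1}),x_k)}{(1+\delta)\,p(x_k-f(x_{k-1}))},$$
where $\delta=Ce^{-cA}$. By Lemma 4.2, $0<\Theta\le1$ everywhere, and $\Theta\ge1-2(T+1)\delta$ on $E_r$.

Expand the matrix products, writing $d_T(\xi)=\int\gamma(x_{T+1}-\xi)\,dx_{T+1}$. The output of the exact recursions is
$$\frac{\mathbb E[\varphi(x_t)\Theta\mid y_{1:T}]}{\mathbb E[\Theta\mid y_{1:T}]}.$$
The posterior law is a convex combination of its tilts by $\Theta$ and by $1-\Theta$, and $\varphi$ has oscillation at most $2$. So this output differs from $\hat\varphi_t$ by at most
$$2\,\mathbb E[1-\Theta\mid y_{1:T}]\le4(T+1)\delta+2\,\mathbb P(E_r^c\mid y_{1:T}).$$

*Step 2: the network.* The maps $f,h$ are bounded on some bounded set of positive measure. Hence, for $y\in\mathcal B_L$, the values of $G_y$ and $G_y^\varphi$ on $\Lambda_A\times\Lambda_A$ lie in $[e^{-C_1A},C]$.

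Apply Theorem 4.1 with $B=C_2A$ and with $C_3A$ in place of $A$, choosing $C_2$ and then $C_3$ large. On $D$, every coordinate of an exact update lies in $[e^{-C_1A}/2,C]$. By induction, the network states remain in $D$, and all updates and copies have relative error at most $e^{-A}$ in each coordinate.

All entries are positive, so these relative errors accumulate at most multiplicatively. The factors $g$ are common to the numerator and denominator. Therefore $\langle s_t^\varphi,d'_t\rangle/\langle s_t,d'_t\rangle$ equals the exact output times $1+O(Te^{-A})$. Both inner products lie in $[e^{-CA},e^{CA}]$, so Theorem 4.1(b) and (c), used with larger multiples of $A$, compute their ratio within $e^{-A}$.

The total error is at most $CTe^{-cA}+2\mathbb P(E_r^c\mid y_{1:T})$. The first term is at most $\varepsilon$ by the choice of $A$. The size is at most $CN^2A^{m+1}$. This proves Theorem 4.4.

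*Step 3: the corollary.* Take $r=L=C(\log(T/\varepsilon))^{1/\kappa}$. Since $f(x_{t-1})=x_t-w_t$, union bounds give
$$\mathbb P(E_r^c)\le\varepsilon^2/8,\qquad \mathbb P(y_{1:T}\notin\mathcal B_L^T)\le\varepsilon/2.$$
By Markov's inequality, $\mathbb P(E_r^c\mid y_{1:T})\le\varepsilon/4$ outside an event of probability at most $\varepsilon/2$. Now apply Theorem 4.4 with accuracy $\varepsilon/2$. ∎
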